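# The Optimal PAC-Bayes Complexity of Multi-view Kernel Classifiers under Any Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a distribution dependent prior can make the KL term in a PAC-Bayes bound for multi-view kernel classifiers. For every distribution of bounded features, the answer at accuracy $\epsilon$ is a trimmed logarithmic determinant, up to universal constants and a factor $\ln\ln(e/\epsilon)$. Trimming means that eigenvalues above a level $t$ are counted after a fraction $t$ of the inputs has been discarded. The lower bound holds for all priors, Gaussian or not. The same quantity determines, up to a factor $\ln(1/\epsilon)$, how many labels any algorithm needs to learn the class probabilities. A Gaussian prior within a logarithmic factor of the optimum is computed from unlabeled data in polynomial time. The results apply to single-view kernel classifiers as well, and they yield a Cheeger-type inequality for the label complexity of co-training.

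## 1. Introduction

In multi-view learning each example has several descriptions, such as the text of a web page and the text of the links pointing to it. Co-training (Blum and Mitchell, 1998) and co-regularization look for classifiers that agree across these descriptions. Agreement can be measured without labels, so it may reduce the number of labels needed. The size of the reduction depends on the input distribution.

PAC-Bayes analysis can express this dependence, because the prior may be defined through the distribution (Catoni, 2007; Lever et al., 2013). Sun, Shawe-Taylor and Mao (2014) brought this idea to multi-view learning. Their Gaussian priors favor agreement and lead to KL terms containing a logarithmic determinant. On real data, however, their bounds were usually weaker than the best single-view bound. This raises the question of what the best prior achieves for a given distribution, and whether any learning algorithm can do better.

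Earlier analyses of co-regularization give upper bounds. Those of Farquhar et al. (2005), Rosenberg and Bartlett (2007) and Sindhwani and Rosenberg (2008) use Rademacher complexity, which for squared disagreement is governed by the trace of a modified kernel. Kakade and Foster (2007) use canonical correlations, Sridharan and Kakade (2008) an information theoretic assumption, and Sun et al. (2022) stability. For a known input distribution, sample complexity can be expressed through covering numbers (Benedek and Itai, 1991; Yang and Barron, 1999; Balcan and Blum, 2010), but these remain to be evaluated.

Two-sided evaluations are known in related settings. Sabato et al. (2013) characterize the sample complexity of margin error minimization, with a lower bound that requires independent sub-Gaussian coordinates. Pathak et al. (2024) find the minimax risk of linear regression over an ellipsoid for any design distribution. Johnson et al. (2023) identify the best linear space for approximating real functions on which two views agree. In the last two works the score enters the loss linearly. A classifier saturates at large scores, and the ordinary spectrum can then overstate the complexity by an unbounded factor. To our knowledge, no spectral characterization for kernel classifiers under arbitrary distributions was available, even with one view.

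We obtain one by trimming the distribution. Let $k(t)$ be the smallest number of eigenvalues above $t$ that the co-regularized covariance can have after probability mass $t$ is removed, and let $L(\epsilon)=\int_\epsilon^\infty k(t)\,dt/t$. Ignoring universal constants, including those multiplying $\epsilon$, we prove the following for every input distribution.

1. The smallest KL term attainable at accuracy $\epsilon$ lies between $L(\epsilon)/\ln\ln(e/\epsilon)$ and $L(\epsilon)$.
2. The number of labels needed to learn the class probabilities to squared error $\epsilon$ lies between $k(\epsilon)/\epsilon$ and $L(\epsilon)/\epsilon$. These differ by at most a factor $\ln(1/\epsilon)$.
3. A Gaussian prior of rank $O(k(\epsilon))$ is optimal up to a logarithm and can be found from unlabeled data in polynomial time.

The main technical step is a converse to trimming. If no trimming removes $k$ large eigenvalues, then some linear contraction of the set of classifiers contains a Euclidean ball of dimension proportional to $k$. The proof uses a low-rank fixed point equation modeled on the normalizations of Tyler (1987) and Forster (2002). Discarding mass to control second moments goes back to Nikishin (1970) and Maurey (1974), and to Dunagan and Vempala (2004) in learning. Those results control all directions together, whereas we need to count the directions that resist.

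Section 2 reviews the PAC-Bayes bound and defines the problem. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 constructs the Gaussian prior, and Section 6 treats co-training. Examples follow in Section 7, and Section 8 concludes.

## 2. PAC-Bayes Bound and Specialization to Two Views

Let $\mathcal D$ be a distribution of inputs $\mathbf x$ and labels $y\in\{-1,1\}$, and let $S\sim\mathcal D^m$ with $m\ge1$. A stochastic classifier is a function $h$ with values in $[-1,1]$, which predicts $1$ with probability $(1+h(\mathbf x))/2$. We write $\|h\|_2^2=\mathbb E\,h(\mathbf x)^2$. For a distribution $Q$ over classifiers, $E_{Q,\mathcal D}$ and $\hat E_{Q,S}$ are its average true and empirical errors.

**Theorem 1 (PAC-Bayes bound; Langford, 2005).** *Let the prior $P$ be independent of $S$. With probability at least $1-\delta$, all $Q$ satisfy*
$$KL_+(\hat E_{Q,S}\|E_{Q,\mathcal D})\le\frac{KL(Q\|P)+\ln\frac{m+1}{\delta}}{m},$$
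*where $KL_+(q\|p)$ is the binary KL divergence if $p>q$ and is zero otherwise.*

The theorem covers stochastic classifiers, since $h$ is the average of $\operatorname{sign}(h-\tau)$ over $\tau$ uniform in $[-1,1]$.

An input has two views, $\mathbf x=[\mathbf x_1^\top,\mathbf x_2^\top]^\top$. It lies in a separable Hilbert space, which may be a kernel feature space, and $\|\mathbf x\|\le R$. With $\tilde{\mathbf x}=[\mathbf x_1^\top,-\mathbf x_2^\top]^\top$, the two scores of a weight vector $\mathbf u$ differ by $\mathbf u^\top\tilde{\mathbf x}$. Given a norm level $B$ and a disagreement level $\sigma$, define
$$\mathbf M=\frac{\mathbf I}{B^2}+\frac{\mathbb E(\tilde{\mathbf x}\tilde{\mathbf x}^\top)}{\sigma^2},\qquad \mathcal U=\{\mathbf u:\mathbf u^\top\mathbf M\mathbf u\le1\}.\tag{1}$$
These ellipsoids are the level sets of the agreement priors of Sun et al. (2014). The choice $\sigma=\infty$ gives single-view learning on the concatenated features.

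Let $\mathbf z=\mathbf M^{-1/2}\mathbf x$, the feature map of the co-regularized kernel (Sindhwani and Rosenberg, 2008). The scores $\mathbf u^\top\mathbf x$ with $\mathbf u\in\mathcal U$ are exactly the functions $\mathbf v^\top\mathbf z$ with $\|\mathbf v\|\le1$. Sections 3 and 4 use only the boundedness of $\mathbf z$, so they apply to other quadratic penalties and to any number of views.

Let $\tilde F$ be the upper tail of the standard Gaussian, and set
$$\psi=1-2\tilde F,\qquad g_{\mathbf u}(\mathbf x)=\psi(\mathbf u^\top\mathbf x).$$
For normalized inputs, $g_{\mathbf u}$ is the stochastic classifier given by the usual posterior $\mathcal N(\mathbf u,\mathbf I)$. We use only that $\psi$ is odd, nondecreasing and 1-Lipschitz, with
$$\tfrac12\min(s,1)\le\psi(s)\le1\qquad(s\ge0).\tag{2}$$
The hyperbolic tangent and the ramp function are therefore covered too.

**Definition 2.** The *PAC-Bayes complexity* at accuracy $\epsilon$ is
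$$\mathsf K(\epsilon)=\inf_P\ \sup_{\mathbf u\in\mathcal U}\ \inf\Big\{KL(Q\|P):\ \mathbb E_{h\sim Q}\|h-g_{\mathbf u}\|_2^2\le\epsilon\Big\}.$$
Here $P$ and $Q$ range over all distributions of stochastic classifiers and may depend on the input distribution in any way.

Such a posterior can stand in for $\mathbf u$ whatever the labels are. Its error is within $\sqrt\epsilon/2$ of the error of $g_{\mathbf u}$. Also, by (2), the average error of $\operatorname{sign}h$ is at most $\Pr(y\,\mathbf u^\top\mathbf x<1)+4\epsilon$.

## 3. A Multi-view PAC-Bayes Bound with a Trimmed Prior

For a measurable weight $a(\mathbf x)\in[0,1]$, write $\Sigma_a=\mathbb E[a\,\mathbf z\mathbf z^\top]$.

**Definition 3.** The *trimmed dimension* and the *trimmed logarithmic determinant* are
$$k(t)=\min_{a:\ \mathbb E(1-a)\le t}\#\{i:\lambda_i(\Sigma_a)>t\},\qquad L(\epsilon)=\int_\epsilon^\infty k(t)\,\frac{dt}{t}.$$

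The function $k$ is finite and nonincreasing, and it vanishes for $t\ge1$. Hence $L(\epsilon)\le k(\epsilon)\ln(1/\epsilon)$ for $\epsilon\le1$. If only $a=1$ were allowed, $L(\epsilon)$ would equal $\sum_{\lambda_i>\epsilon}\ln(\lambda_i/\epsilon)$, which explains its name.

**Theorem 4 (Multi-view PAC-Bayes bound).** *For every input distribution and every $\epsilon\in(0,1)$ there is a finite set $H$ of stochastic classifiers with*
$$\ln|H|\le44L(\epsilon),\qquad \sup_{\mathbf u\in\mathcal U}\min_{h\in H}\|h-g_{\mathbf u}\|_2^2\le64\epsilon.$$
*Thus $\mathsf K(64\epsilon)\le44L(\epsilon)$. With probability at least $1-\delta$, all posteriors on $H$ satisfy*
$$KL_+(\hat E_{Q,S}\|E_{Q,\mathcal D})\le\frac{44L(\epsilon)+\ln\frac{m+1}{\delta}}{m}.$$

The proof is in Appendix A. The norm level, the radius and the dimension enter only through $k$.

## 4. Two Lower Bounds

The definition of $k(t)$ says that every trimming leaves many large eigenvalues, but the eigenvectors may change with the trimming. The next lemma, proved in Appendix B, extracts a single subspace on which all scores are visible to a saturating classifier.

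**Lemma 5.** *Suppose $k(t)\ge1$, and let $r=\lceil k(t)/25\rceil$. There are a weight $a(\mathbf x)\in(0,1]$ with $\mathbb E(1-a)=t$ and a linear map $\mathbf T$ from $\mathbb R^r$ to the feature space with $\|\mathbf T\|\le1$ such that the scores $f_{\mathbf s}=\mathbf z^\top\mathbf T\mathbf s$ satisfy*
$$\mathbb E[af_{\mathbf s}^2]\le t,\qquad \mathbb E\big[\sqrt{a(1-a)}\,|f_{\mathbf s}|\big]\ge\frac t{10}\qquad\text{for all }\|\mathbf s\|=1.\tag{3}$$

Since $\|\mathbf T\|\le1$, each $f_{\mathbf s}$ with $\|\mathbf s\|\le1$ is the score of a member of $\mathcal U$.

### 4.1 Arbitrary Priors

**Theorem 6 (Lower bound 1).** *For every input distribution and all $t,\epsilon>0$,*
$$\mathsf K(\epsilon)\ge\frac{k(t)}{50}\ln\frac{t}{10^6\epsilon}.$$

**Proof.** We may assume that the right side is positive. Take $a$, $\mathbf T$ and $r$ from Lemma 5, and define
$$\pi(h)=t^{-1/2}\,\mathbb E[\sqrt a\,h\,\mathbf T^\top\mathbf z]\in\mathbb R^r.$$
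By (3) and the Cauchy–Schwarz inequality, $\|\pi(h)\|\le\|h\|_2$.

We first show that the images of the classifiers fill a ball, using the gradient argument of Aleksandrov's maximum principle. Put $\Psi(s)=\int_0^s\psi$ and $\Phi(\mathbf s)=\mathbb E[\sqrt a\,\Psi(f_{\mathbf s})]$. Then
$$\nabla\Phi(\mathbf s)=\sqrt t\,\pi(\psi(f_{\mathbf s})).$$
Integrating (2) gives $\Psi(s)\ge\frac12(q|s|-q^2/2)$ for all $q\in[0,1]$. With $q=\sqrt{1-a}/10$, inequality (3) yields
$$\Phi(\mathbf s)\ge\frac12\Big(\frac t{100}-\frac t{200}\Big)=\frac t{400}\qquad(\|\mathbf s\|=1).$$
Let $\|\boldsymbol\gamma\|<\varrho:=\sqrt t/400$. The function $\Phi(\mathbf s)-\sqrt t\,\boldsymbol\gamma^\top\mathbf s$ is zero at the origin and positive on the unit sphere. It therefore has a minimum inside the unit ball, where its gradient vanishes. Thus $\boldsymbol\gamma=\pi(g_{\mathbf u})$ for some $\mathbf u\in\mathcal U$.

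Now fix a prior $P$ and $\lambda>0$. For $\boldsymbol\gamma$ uniform in the ball of radius $\varrho$, dividing the Gaussian integral by the volume of the ball gives
$$\mathbb E_{\boldsymbol\gamma}\,\mathbb E_{h\sim P}\,e^{-\lambda\|\pi(h)-\boldsymbol\gamma\|^2}\le\frac{\Gamma(r/2+1)}{(\lambda\varrho^2)^{r/2}}\le\Big(\frac r{\lambda\varrho^2}\Big)^{r/2}.$$
Since $\pi$ is a linear contraction, some $\mathbf u\in\mathcal U$ has $\mathbb E_Pe^{-\lambda\|h-g_{\mathbf u}\|_2^2}\le(r/\lambda\varrho^2)^{r/2}$. Recall the change of measure inequality
$$\mathbb E_Q\varphi\le KL(Q\|P)+\ln\mathbb E_Pe^{\varphi}.\tag{4}$$
It shows that every $Q$ with $\mathbb E_Q\|h-g_{\mathbf u}\|_2^2\le\epsilon$ has
$$KL(Q\|P)\ge\frac r2\ln\frac{\lambda\varrho^2}{r}-\lambda\epsilon.$$
For $\lambda=r/(2\epsilon)$ the right side equals $\frac r2\ln\frac{\varrho^2}{2e\epsilon}$. The claim follows because $2e\cdot400^2<10^6$. ∎

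**Corollary 7 (Optimal PAC-Bayes complexity).** *For every input distribution, all $B$ and $\sigma$, and every $\epsilon\in(0,1)$,*
$$\frac{L(3\cdot10^6\epsilon)}{50\ln\ln(e/\epsilon)}\ \le\ \mathsf K(\epsilon)\ \le\ 44\,L(\epsilon/64).$$

**Proof.** The upper bound is Theorem 4. For the lower bound, let $\epsilon'=3\cdot10^6\epsilon$, which we may assume is less than one. Theorem 6 gives $k(t)\le50\,\mathsf K(\epsilon)/\ln(et/\epsilon')$ for $t\ge\epsilon'$. Integrate against $dt/t$ over $[\epsilon',1]$. ∎

The iterated logarithm disappears in the usual regimes. If $k(t)\asymp t^{-\alpha}$ with $\alpha>0$, take $t=\epsilon'$ in Theorem 6. If $k(t)\asymp\ln^\beta(1/t)$ with $\beta\ge0$, take $t=\sqrt\epsilon$. In both cases $\mathsf K(\epsilon)\asymp L(\epsilon)$ as $\epsilon\to0$.

### 4.2 Arbitrary Learning Algorithms

A posterior might classify well without reproducing $g_{\mathbf u}$. The second lower bound asks only that it reproduce the sign of the score.

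**Theorem 8 (Lower bound 2).** *Suppose $k(t)\ge1$. For every prior $P$ over $\{-1,1\}$-valued classifiers there is $\mathbf u\in\mathcal U$ whose score $f=\mathbf u^\top\mathbf x$ has the following two properties. First, $\mathbb E\min(1,f^2)\le2t$. Second, every $Q$ with $KL(Q\|P)\le k(t)/20000$ satisfies*
$$\mathbb E_{c\sim Q}\,\mathbb E\big[\min(1,f^2)\,I(cf<0)\big]\ge\frac t{3200}.\tag{5}$$

**Proof.** Use Lemma 5 and write $\omega=\sqrt{a(1-a)}$. For every unit vector $\mathbf s$,
$$\mathbb E\min(1,f_{\mathbf s}^2)\le\mathbb E[1-a+af_{\mathbf s}^2]\le2t.\tag{6}$$
Let $\boldsymbol\alpha(c)=\mathbb E[\omega\,c\,\mathbf T^\top\mathbf z]$. By (3) and Cauchy–Schwarz, $\|\boldsymbol\alpha(c)\|\le t$. For $\mathbf s$ uniform on the unit sphere we therefore have $\mathbb E_{\mathbf s}e^{\lambda\mathbf s^\top\boldsymbol\alpha(c)}\le e^{\lambda^2t^2/(2r)}$.

Set $\lambda=r/(20t)$, and fix $\mathbf s$ with $\mathbb E_Pe^{\lambda\mathbf s^\top\boldsymbol\alpha(c)}\le e^{\lambda^2t^2/(2r)}$. Let $f=f_{\mathbf s}$. Since $KL(Q\|P)\le r/800$, inequality (4) gives $\mathbb E_Q\mathbb E[\omega cf]\le t/20$. Subtracting this from the second part of (3),
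$$\mathbb E_Q\,\mathbb E\big[\omega|f|\,I(cf<0)\big]\ge t/40.$$
Considering $|f|\le1$ and $|f|>1$ separately shows that $\omega|f|\le\min(1,|f|)\sqrt{1-a+af^2}$. By Cauchy–Schwarz and (6), the left side of (5) is at least $(t/40)^2/(2t)$. ∎

Suppose now that $\mathbb E[y\mid\mathbf x]=g_{\mathbf u}(\mathbf x)$ for an unknown $\mathbf u\in\mathcal U$. The learner knows the input distribution, as it would with unlimited unlabeled data. Define the minimax risk
$$\mathcal R_m=\inf_{\hat h}\sup_{\mathbf u\in\mathcal U}\mathbb E_S\|\hat h-g_{\mathbf u}\|_2^2,$$
and let $\mathcal E_m$ be the corresponding minimax excess of the classification error over the Bayes error. The excess error of a classifier $c$ is $\mathbb E[|g_{\mathbf u}|I(cg_{\mathbf u}<0)]$, so $\mathcal E_m\le\sqrt{\mathcal R_m}$.

**Theorem 9 (Label complexity).** *For every input distribution and every $\epsilon\in(0,1)$:*

*(i) if $m\ge L(\epsilon)/\epsilon$, then $\mathcal R_m\le3000\epsilon$;*

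*(ii) if $m\le k(\epsilon)/(40000\epsilon)$, then $\mathcal R_m$ and $\mathcal E_m$ are both at least $\epsilon/12800$.*

**Proof.** (i) Let $\hat h$ minimize the empirical squared loss over a finite set $H$, and let $g=\mathbb E[y\mid\mathbf x]$. The variable $D_h=(y-h)^2-(y-g)^2$ satisfies
$$|D_h|\le4,\qquad \mathbb ED_h=\|h-g\|_2^2,\qquad \mathbb ED_h^2\le16\,\mathbb ED_h.$$
Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{-D_h/32}\le e^{-\mathbb ED_h/64}$. Let $\hat D_h$ be the sample mean of $D_h$. Jensen's inequality gives $\mathbb E_S\max_h(\frac12\mathbb ED_h-\hat D_h)\le32\ln|H|/m$, and hence
$$\mathbb E_S\|\hat h-g\|_2^2\le2\min_{h\in H}\|h-g\|_2^2+\frac{64\ln|H|}m.\tag{7}$$
Now take $H$ from Theorem 4.

(ii) Fix an algorithm that outputs a classifier $c$. For an estimator $\hat h$, use $c=\operatorname{sign}\hat h$. Let $P$ be the law of $c$ when the labels are independent fair coins. Take $\mathbf u$ from Theorem 8 with $t=\epsilon$, and let $Q$ be the law of $c$ when the labels follow $g_{\mathbf u}$.

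A label with mean $g$ has divergence at most $g^2$ from a fair coin. By the data processing inequality,
$$KL(Q\|P)\le m\,\mathbb E\min(1,f^2)\le2m\epsilon\le k(\epsilon)/20000.$$
Thus (5) holds. Where $cf<0$, both $(\hat h-g_{\mathbf u})^2$ and $|g_{\mathbf u}|$ are at least $\min(1,f^2)/4$, by (2). ∎

Part (ii) applies to every algorithm. It therefore also limits methods whose priors use label information, such as an estimate of $\mathbb E[y\mathbf x]$ or a classifier trained on part of the sample.

The theorem gives a necessary and sufficient condition for learning from few labels. A family of two-view problems can be learned to each fixed excess error with a bounded number of labels if and only if $k(t)$ is bounded over the family for each $t>0$. If $k(t)\asymp t^{-\alpha}$ with $\alpha>0$, it also gives the exact rate $\mathcal R_m\asymp m^{-1/(1+\alpha)}$.

## 5. Semi-supervised Multi-view PAC-Bayes Bound

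The prior of Theorem 4 requires the input distribution and can have exponentially large support. We now construct a Gaussian prior from an unlabeled sample $U$ of size $n$, independent of $S$. Let $\mathbb E_U$ denote the average over $U$. Define $\hat{\mathbf M}$ by using $\mathbb E_U$ in (1), and put $\hat{\mathbf z}=\hat{\mathbf M}^{-1/2}\mathbf x$.

Table 1 adapts the filtering method of robust statistics (Diakonikolas et al., 2016). Each update sets at least one more weight to zero, and $q$ never exceeds $n$. The algorithm therefore needs $O(n^2)$ eigendecompositions. These take place in the span of the vectors $\mathbf x_j$ and $\tilde{\mathbf x}_j$ from $U$, so the two Gram matrices suffice.

**Table 1: The Trimming Algorithm**

> **Input:** Vectors $\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_n$ and an accuracy $\epsilon\in(0,1)$.
>
> **Algorithm:** For $q=0,1,2,\dots$:
>
> 1. Set all weights $a_j$ to one.
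> 2. Find the eigenpairs $(\lambda_i,\mathbf e_i)$, $i=1,\dots,p$, of $\mathbb E_U[a\hat{\mathbf z}\hat{\mathbf z}^\top]$ with $\lambda_i>8\epsilon$.
> 3. If $p>4q$, compute $\ell_j=\sum_{i\le p}(\mathbf e_i^\top\hat{\mathbf z}_j)^2/\lambda_i$ and $\ell_{\max}=\max_{j:a_j>0}\ell_j$. Multiply each $a_j$ by $1-\ell_j/\ell_{\max}$ and return to step 2.
> 4. If $\mathbb E_U(1-a)\le4\epsilon$, stop. Otherwise continue with the next $q$.
>
> **Output:** The projection $\Pi$ onto the span of $\mathbf e_1,\dots,\mathbf e_p$.

Let $\rho=\max(1,BR)$. For classifiers $h_{\mathbf w}=\psi(\mathbf w^\top\hat{\mathbf z})$, take the prior and posteriors
$$P=\mathcal N(\mathbf 0,\Pi),\qquad Q_{\mathbf u}=\mathcal N\Big(\Pi\hat{\mathbf M}^{1/2}\mathbf u,\ \frac{\epsilon}{\epsilon+\rho^2}\,\Pi\Big).$$
With $\Pi=\mathbf I$ and $B=1$, this prior would be the first semi-supervised prior of Sun et al. (2014).

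**Theorem 10 (Semi-supervised multi-view PAC-Bayes bound).** *For every $\mathcal D$ and every $U$, with probability at least $1-\delta$ over $S$, all $\mathbf u$ satisfy*
$$KL_+(\hat E_{Q_{\mathbf u},S}\|E_{Q_{\mathbf u},\mathcal D})\le\frac{\frac12\mathbf u^\top\hat{\mathbf M}\mathbf u+\frac p2\ln(1+\rho^2/\epsilon)+\ln\frac{m+1}\delta}{m}.$$
*Suppose also that $n\ge60\rho^4\ln(4/\delta)/\min(\epsilon,\sigma^2)^2$. Then, with probability at least $1-\delta$ over $U$, we have $p\le4k(\epsilon)$, and all $\mathbf u\in\mathcal U$ satisfy*
$$\mathbf u^\top\hat{\mathbf M}\mathbf u\le\tfrac32,\qquad\mathbb E_{\mathbf w\sim Q_{\mathbf u}}\|h_{\mathbf w}-g_{\mathbf u}\|_2^2\le86\epsilon.$$

The proof is in Appendix C. Every quantity on the right side of the bound is observable. By Theorem 6, no other prior improves the KL term by more than a factor of order $\ln(1+\rho^2/\epsilon)$, apart from an additive constant and a constant rescaling of $\epsilon$.

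## 6. Label Complexity of Co-training

In co-training the two views agree in their predicted labels, and no kernel is given. Let each view take values in a finite set. Call a pair of $\{-1,1\}$-valued functions *$\eta$-compatible* if $\Pr(c_1(\mathbf x_1)\ne c_2(\mathbf x_2))\le\eta$. The label is $y=c_1(\mathbf x_1)$ for an unknown pair of this kind, and the input distribution is known.

Encode each view by indicator vectors on its support. A weight vector is then an arbitrary pair of functions $\mathbf u=(f_1,f_2)$, with score $f_1+f_2$. Replace (1) by
$$\mathbf u^\top\mathbf M\mathbf u=\frac{\mathbb E(f_1^2+f_2^2)}4+\frac{\mathbb E(f_1-f_2)^2}{8\eta},$$
and write $k_\eta$ and $L_\eta$ for the resulting quantities.

**Theorem 11 (Cheeger-type inequality for co-training).** *Let $0<\eta\le\epsilon<1$ and $\eta'=10^{-6}\epsilon\eta^2$. For every joint distribution of the views:*

*(i) if $m\ge L_\eta(\epsilon)/\epsilon$, some algorithm has expected error at most $1300\epsilon$ for all $\eta$-compatible pairs;*

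*(ii) if $m\le k_{\eta'}(\epsilon)/20000$, every algorithm has expected error at least $\epsilon/5000$ for some $\eta$-compatible pair.*

The proof is in Appendix D. At fixed accuracy, the label complexity thus lies between the trimmed dimensions at disagreement levels of order $\eta^2$ and $\eta$. No conditional independence or expansion is assumed.

Under the small-set expansion hypothesis, no efficiently computable quantity closes this quadratic gap. Raghavendra et al. (2012, Theorem 3.5) show, for any fixed $q$, that it is then hard to distinguish two kinds of graph:

- graphs that split into $q$ equal parts of conductance $O(\eta)$;
- graphs in which all sets of measure between $\epsilon$ and $1/2$ have conductance $\Omega(\sqrt\eta)$.

Let the views be consecutive states of the stationary lazy random walk. In the first case every union of parts gives an $O(\eta)$-compatible pair, so $q/2$ labels leave error at least $1/4$. In the second case every pair whose disagreement is a small enough multiple of $\epsilon\sqrt\eta$ has $c_1$ within $\epsilon$ of a constant, so one label gives error at most $2\epsilon$.

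## 7. Examples

### 7.1 One Shared Coordinate

Let $\mathbf x_v=(\xi_0,\xi_{v,1},\dots,\xi_{v,d})/\sqrt{2(d+1)}$ for $v=1,2$, where the $\xi$'s are independent uniform signs. Take $B^2=2(d+1)$. The nonzero eigenvalues of $\mathbb E\mathbf z\mathbf z^\top$ are $2$, once, and $\sigma^2/(1+\sigma^2)$, with multiplicity $2d$. For $\sigma^2\le\epsilon<1$ we get $k(\epsilon)\le1$ and $L(\epsilon)\le\ln(1/\epsilon)$, whatever the value of $d$.

The trace that governs the Rademacher bounds grows linearly in $d$. So does the KL term for the origin-centered prior of Sun et al. (2014). For the posterior $\mathcal N(\mathbf u,\mathbf I)$, that term is
$$\tfrac12\big(\operatorname{tr}\mathbf A-\ln|\mathbf I+\mathbf A|+\mathbf u^\top(\mathbf I+\mathbf A)\mathbf u\big)\ge\tfrac12\|\mathbf u\|^2,\qquad\mathbf A=\mathbb E(\tilde{\mathbf x}\tilde{\mathbf x}^\top)/\sigma^2,$$
and the score $\xi_0$ requires $\|\mathbf u\|^2\ge d+1$.

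Without agreement, growth in $d$ is unavoidable. Let $\sigma=\infty$ and $\mathbb E(1-a)\le1/4$. The block of $\Sigma_a$ on the $2d$ private coordinates has norm at most one and trace at least $3d/2$. Hence $k(1/4)\ge d$, and by Theorem 9 every algorithm needs $\Omega(d)$ labels to reach a fixed small excess error on this class.

### 7.2 Rare Shared Features

Modify the example as follows. With probability $\beta$, set $\mathbf x_1=\mathbf x_2=\mathbf e_j/\sqrt2$, where $j$ is uniform among $\lfloor\beta d\rfloor\ge1$ new coordinates. Each new coordinate contributes an eigenvalue of at least $2$, so the untrimmed count at every level $t\le1$ is unbounded in $d$. Discarding these inputs shows that $k(t)\le1$ for $t\ge\max(\beta,\sigma^2)$. The lower bounds of Section 4 would therefore be false without trimming.

## 8. Conclusion

For every input distribution, the trimmed spectrum of the co-regularized covariance governs both the best attainable KL term and the number of labels that kernel classification needs. The Gaussian agreement prior becomes nearly optimal once it is restricted to a subspace found from unlabeled data.

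Some gaps remain. The bounds on the KL term can differ by an iterated logarithm, and those on the number of labels by a logarithm. Excess classification error is determined only up to a square root. The constants have not been optimized and are too large for numerical use. Finally, the running time guarantee concerns the construction of the prior, and does not cover minimizing the bound over posteriors.

## Appendix A. Proof of Theorem 4

We use the following result of Haussler (1995). Under any probability measure, a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has an $L^1$ cover of radius $\zeta\in(0,1]$ with at most $e(k+1)(2e/\zeta)^k$ elements. A linear space of dimension $k$ has pseudo-dimension $k$. Adding a fixed function or composing with a monotone function does not increase it.

**Levels.** Let $t_j=2^{2^j}\epsilon$ and $k_j=k(t_j)$ for $j\ge0$. Let $J$ be the first index with $t_J\ge1$. If $J=0$, take $H=\{0\}$.

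Otherwise, for $j<J$ choose a weight $a_j$ attaining $k_j$, and let $\Pi_j$ project onto the eigenvectors of $\Sigma_{a_j}$ with eigenvalues above $t_j$. Put $A_j=\{a_j\ge1/2\}$ and $A_J=\emptyset$. For $\|\mathbf v\|\le1$, write $f=\mathbf v^\top\mathbf z$ and $f^j=\mathbf v^\top\Pi_j\mathbf z$. Markov's inequality and $1_{A_j}\le2a_j$ give
$$\Pr(A_j^c)\le2t_j\quad(j\le J),\qquad\|(f-f^j)1_{A_j}\|_2^2\le2t_j\quad(j<J).\tag{8}$$

Let $G_j=A_0\cap\dots\cap A_j$. The sets $R_j=G_j\setminus G_{j+1}$, $j<J$, partition $G_0$, and $\Pr(R_j)\le2t_{j+1}$. With $\Delta_i=(f^i-f^{i+1})1_{G_{i+1}}$ for $0\le i\le J-2$, telescoping gives
$$f^0=f^j+\sum_i\Delta_i\qquad\text{on }R_j.\tag{9}$$

**Covering the increments.** As $\mathbf v$ varies, $\Delta_i$ stays in a fixed space of dimension at most $2k_i$. By (8), $\|\Delta_i\|_2\le3\sqrt{t_{i+1}}$. A volume argument gives a cover of radius $2^{-i}\sqrt\epsilon$ whose log size is at most
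$$2k_i\ln\big(1+6\cdot2^i\cdot2^{2^i}\big)\le7\cdot2^ik_i.$$
Replace each $\Delta_i$ by a nearest cover element, and call their sum $o$. Then $\|o-\sum_i\Delta_i\|_2\le2\sqrt\epsilon$.

**Covering each region.** Fix $o$. The class of functions $(1+\psi(f^j+o))/2$ has pseudo-dimension at most $k_j$. Apply Haussler's bound under the conditional distribution on $R_j$, ignoring null regions, with radius $\zeta_j=2^{-j}\epsilon/(8t_{j+1})$. The log size is at most $8\cdot2^jk_j$. This includes the case $k_j=0$, where the class has one element. After rescaling to $[-1,1]$, the squared $L^2$ error on $R_j$ is at most $4\zeta_j\Pr(R_j)\le2^{-j}\epsilon$.

**Assembling the cover.** Form $H$ by choosing $o$, choosing one cover element on each $R_j$, and using the value zero outside $G_0$. By (8), (9) and the Lipschitz property of $\psi$, some $h\in H$ has
$$\|h-\psi(f)\|_2\le2\sqrt\epsilon+2\sqrt\epsilon+2\sqrt\epsilon+\sqrt{2\epsilon}\le8\sqrt\epsilon.$$
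The four terms come from $G_0^c$, from $f-f^0$, from $o$ and from the regional covers.

Set $t_{-1}=\epsilon$. Since $k$ is nonincreasing and $\ln(t_j/t_{j-1})\ge2^{j-1}\ln2$,
$$\ln|H|\le15\sum_{j<J}2^jk_j\le\frac{30}{\ln2}\,L(\epsilon)\le44L(\epsilon).$$
Theorem 1 with the uniform prior on $H$ completes the proof. ∎

## Appendix B. Proof of Lemma 5

Write $k=k(t)$ and $\Sigma=\mathbb E\mathbf z\mathbf z^\top$.

**A fixed point.** Let $\chi(\lambda)=\min\{1,(2\lambda/t-1)_+\}$ and $\phi(\lambda)=\chi(\lambda)/\lambda$, with $\phi(0)=0$. Both functions are continuous, and $\phi\le\min(1,2\chi)/t$. For $0\preceq\mathbf A\preceq\Sigma$, define
$$\mathbf C=\frac{t\,\phi(\mathbf A)}{\max\{k,\operatorname{tr}\chi(\mathbf A)\}},\qquad a=\frac1{1+\mathbf z^\top\mathbf C\mathbf z}.$$
Then $\mathbf C$ has finite rank, $\|\mathbf C\|\le1/k$ and $\operatorname{tr}\mathbf C\le2$.

The set $\{0\preceq\mathbf A\preceq\Sigma\}$ is convex. It is compact in operator norm because $\Sigma$ is a compact operator. The map $\mathbf A\mapsto\Sigma_a$ sends this set into itself. The map is continuous, since $\mathbf z$ is bounded and $\chi(\mathbf A)$ has rank at most $2\operatorname{tr}\Sigma/t$. By Schauder's theorem it has a fixed point $\mathbf A=\Sigma_a$.

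At this point the identity $1-a=a\,\mathbf z^\top\mathbf C\mathbf z$ gives
$$\mathbb E(1-a)=\operatorname{tr}(\mathbf C\mathbf A)=\frac{t\operatorname{tr}\chi(\mathbf A)}{\max\{k,\operatorname{tr}\chi(\mathbf A)\}}\le t.$$
Thus $a$ is admissible in Definition 3, and $\mathbf A$ has at least $k$ eigenvalues above $t$. It follows that $\operatorname{tr}\chi(\mathbf A)\ge k$, so
$$\mathbb E(1-a)=\operatorname{tr}(\mathbf C\mathbf A)=t,\qquad\|\mathbf C\mathbf A\|\le t/k.\tag{10}$$

**A random subspace.** We use the Gaussian comparison inequalities of Gordon (1985). Let $\nu$ be a seminorm on $\mathbb R^N$ with $\nu\le b\|\cdot\|$. Let $\boldsymbol\theta$ be a standard Gaussian vector and $\Omega$ an $N\times r$ standard Gaussian matrix. Then
$$\mathbb E\nu(\boldsymbol\theta)-b\sqrt r\le\mathbb E\min_{\|\mathbf s\|=1}\nu(\Omega\mathbf s)\le\mathbb E\max_{\|\mathbf s\|=1}\nu(\Omega\mathbf s)\le\mathbb E\nu(\boldsymbol\theta)+b\sqrt r.\tag{11}$$

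Identify the range of $\mathbf C$ with $\mathbb R^N$, and take
$$\nu(\boldsymbol\theta)=\mathbb E_{\mathbf x}\big[\sqrt{a(1-a)}\,|\mathbf z^\top\mathbf C^{1/2}\boldsymbol\theta|\big].$$
The operators $\mathbf C$ and $\mathbf A$ commute, so Cauchy–Schwarz and (10) allow $b=t/\sqrt k$. Since $\mathbf z^\top\mathbf C\mathbf z=(1-a)/a$, the Gaussian mean of $\nu$ is $t\sqrt{2/\pi}$. Therefore
$$\mathbb E\min_{\|\mathbf s\|=1}\nu(\Omega\mathbf s)\ge t/2.$$
For $r=1$ this is immediate. For $r\ge2$ it follows from (11) and $r/k\le2/25$.

Let $W=\|\mathbf C^{1/2}\Omega\|+\|(\mathbf C\mathbf A/t)^{1/2}\Omega\|$. The upper inequality in (11), together with the trace and norm bounds above, gives $\mathbb EW\le(\sqrt2+1)+2<5$. Hence some $\Omega$ satisfies
$$\min_{\|\mathbf s\|=1}\nu(\Omega\mathbf s)>tW/10,$$
and necessarily $W>0$. Set $\mathbf T=\mathbf C^{1/2}\Omega/W$. Then $\|\mathbf T\|\le1$, and the second part of (3) holds. For the first part,
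$$\mathbb E[af_{\mathbf s}^2]=\|(\mathbf C\mathbf A)^{1/2}\Omega\mathbf s\|^2/W^2\le t.\qquad∎$$

## Appendix C. Proof of Theorem 10

Put $\mathbf v=\hat{\mathbf M}^{1/2}\mathbf u$ and $\kappa=\epsilon/(\epsilon+\rho^2)$. Then
$$KL(Q_{\mathbf u}\|P)=\tfrac12\|\Pi\mathbf v\|^2+\tfrac p2(\kappa-1-\ln\kappa),$$
and the first claim follows from Theorem 1.

**Concentration.** Let $a^*$ attain $k=k(\epsilon)$. Each of the following four events fails with probability at most $\delta/4$:
$$\|(\mathbb E_U-\mathbb E)\tilde{\mathbf x}\tilde{\mathbf x}^\top\|\le\frac{\sigma^2}{2B^2},\qquad\|(\mathbb E_U-\mathbb E)a^*\mathbf x\mathbf x^\top\|\le\frac\epsilon{2B^2},$$
$$\mathbb E_U(1-a^*)\le2\epsilon,\qquad\sup_{\|\mathbf u'\|\le2B}(\mathbb E-\mathbb E_U)\min\{1,(\mathbf u'^\top\mathbf x)^2\}\le\epsilon.$$
For the first two, use the bound $R^2(2+\sqrt{2\ln(4/\delta)})/\sqrt n$ on the deviation of a Hilbert space mean (Shawe-Taylor and Cristianini, 2004), applied in Hilbert–Schmidt norm. The third follows from Hoeffding's inequality. For the fourth, symmetrization, contraction and McDiarmid's inequality bound the supremum by $8BR/\sqrt n+\sqrt{\ln(4/\delta)/(2n)}$. Assume that all four events hold.

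The first event implies $\mathbf M\preceq\frac32\hat{\mathbf M}$ and $\hat{\mathbf M}\preceq\frac32\mathbf M$. By the choice of $a^*$, there is a subspace of codimension $k$ on which $\mathbb E[a^*(\mathbf u^\top\mathbf x)^2]\le\epsilon\,\mathbf u^\top\mathbf M\mathbf u$. With the second event, this gives
$$\mathbb E_U[a^*(\mathbf v^\top\hat{\mathbf z})^2]\le2\epsilon\|\mathbf v\|^2\qquad\text{on a subspace of codimension }k.\tag{12}$$

**The algorithm stops with $q\le k$.** Consider an update in the run $q=k$, so that $p>4k$. Let $\boldsymbol\xi\in\mathbb R^p$ have coordinates $\mathbf e_i^\top\hat{\mathbf z}/\sqrt{\lambda_i}$. Then $\ell=\|\boldsymbol\xi\|^2$ and $\mathbb E_U[a\boldsymbol\xi\boldsymbol\xi^\top]=\mathbf I$.

All eigenvalues of $\mathbb E_U[a^*a\boldsymbol\xi\boldsymbol\xi^\top]$ are at most one. By (12) and $\lambda_i>8\epsilon$, at most $k$ of them exceed $1/4$. Hence
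$$\mathbb E_U[a^*a\ell]\le k+p/4\le p/2=\tfrac12\mathbb E_U[a\ell].$$
Equivalently, $\mathbb E_U[a\ell]\le2\,\mathbb E_U[(1-a^*)a\ell]$. The update lowers $a$ by $a\ell/\ell_{\max}$. Summing over the updates of this run gives
$$\mathbb E_U(1-a)\le2\,\mathbb E_U[(1-a^*)(1-a)]\le4\epsilon.$$
So the algorithm stops at this run or earlier, and $p\le4k$.

**Accuracy.** Let $\mathbf u\in\mathcal U$, so that $\|\mathbf v\|^2\le3/2$. The residual $e=\mathbf v^\top(\mathbf I-\Pi)\hat{\mathbf z}$ satisfies
$$\mathbb E_U\min(1,e^2)\le\mathbb E_U(1-a)+\mathbb E_U[ae^2]\le4\epsilon+8\epsilon\|\mathbf v\|^2\le16\epsilon.$$
As a linear function of $\mathbf x$, it has a weight vector of norm at most $2B$. The fourth event gives $\mathbb E\min(1,e^2)\le17\epsilon$, and therefore $\|h_{\Pi\mathbf v}-g_{\mathbf u}\|_2^2\le68\epsilon$.

Finally, $\|\hat{\mathbf z}\|\le\rho$ implies $\mathbb E_{Q_{\mathbf u}}\|h_{\mathbf w}-h_{\Pi\mathbf v}\|_2^2\le\kappa\rho^2\le\epsilon$. The triangle inequality gives the bound $(\sqrt{68}+1)^2\epsilon\le86\epsilon$. ∎

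## Appendix D. Proof of Theorem 11

(i) An $\eta$-compatible pair $\mathbf u=(c_1,c_2)$ belongs to $\mathcal U$, and its score equals $2y$ with probability at least $1-\eta$. By Theorem 4 and (2), some $\operatorname{sign}h$ with $h\in H$ has error at most $\eta+256\epsilon$.

Apply (7) to the set $\{\operatorname{sign}h:h\in H\}$ with $g=y$. Here squared distance is four times the classification error. The expected error is therefore at most
$$2\eta+512\epsilon+704L_\eta(\epsilon)/m\le1300\epsilon.$$

(ii) Fix an algorithm, and let $P$ be the law of its output when the labels are fair coins. Apply Theorem 8 with $t=\epsilon$ and disagreement level $\eta'$. It gives a score $f=f_1+f_2$ with $\mathbb E(f_1-f_2)^2\le8\eta'$.

Let $\zeta=\sqrt\epsilon/200$ and $c_v=\operatorname{sign}(2f_v-\tau)$ for $v=1,2$. For $\tau$ uniform in $[-\zeta,\zeta]$, the expected disagreement of this pair is at most
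$$\mathbb E|f_1-f_2|/\zeta\le\sqrt{8\eta'}/\zeta\le\eta.$$
Fix $\tau$ for which the pair is $\eta$-compatible. Let $Q$ be the law of the output when $y=c_1(\mathbf x_1)$. By data processing, $KL(Q\|P)\le m\ln2\le k_{\eta'}(\epsilon)/20000$, so (5) holds.

If $yf<0$, then $|f|\le|f-(2f_1-\tau)|\le|f_1-f_2|+\zeta$. Hence $\mathbb E[f^2I(yf<0)]\le16\eta'+2\zeta^2$. Since $cf<0$ implies $c\ne y$ or $yf<0$,
$$\mathbb E_{c\sim Q}\Pr(c\ne y)\ge\frac\epsilon{3200}-16\eta'-2\zeta^2\ge\frac\epsilon{5000}.\qquad∎$$

## References

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57, 2010.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

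I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

J. Farquhar, D. Hardoon, H. Meng, J. Shawe-Taylor, and S. Szedmak. Two view learning: SVM-2K, theory and practice. *NIPS*, 2005.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

D. Johnson, A. El Hanchi, and C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023. arXiv:2210.01883.

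S. Kakade and D. Foster. Multi-view regression via canonical correlation analysis. *COLT*, 2007.

J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6, 2005.

G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473, 2013.

B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11, 1974.

E. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25, 1970.

R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52, 2024.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012. arXiv:1011.2586.

D. Rosenberg and P. Bartlett. The Rademacher complexity of co-regularized kernel classes. *AISTATS*, 2007.

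S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14, 2013.

J. Shawe-Taylor and N. Cristianini. *Kernel Methods for Pattern Analysis*. Cambridge University Press, 2004.

V. Sindhwani and D. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. *ICML*, 2008.

K. Sridharan and S. Kakade. An information theoretic framework for multi-view learning. *COLT*, 2008.

S. Sun, J. Shawe-Taylor, and L. Mao. PAC-Bayes analysis of multi-view learning. arXiv preprint, 2014. Published in *Information Fusion*, 35, 2017.

S. Sun, M. Yu, J. Shawe-Taylor, and L. Mao. Stability-based PAC-Bayes analysis for multi-view learning algorithms. *Information Fusion*, 2022.

D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
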